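\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rec}{\mathfrak r}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A sharp threshold for consensus in looped transformers with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In experiments, passing a prompt repeatedly through one transformer drives all tokens to a single point, even when the weights are drawn at random and then frozen. We prove this collapse for the causal multi-head attention model and determine where it stops. The network has large but fixed width and depth, its residual steps are small, and the value matrices of each layer add up to $\mu\I+\sigma G$ with $G$ Gaussian. The following holds with high probability, simultaneously for all query--key matrices within a given norm bound. If $(1+\mu)^2+\sigma^2>1$, almost every prompt of every length converges exponentially to consensus. If $(1+\mu)^2+\sigma^2<1$, almost no long prompt does. Centered weights are always on the collapsing side. The proof controls all trajectories of the frozen network at once and shows that those which avoid consensus must expand volume.
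\end{abstract}

\maketitle

\section{Introduction}

The tokens of a deep transformer~\cite{vaswani} tend to become indistinguishable~\cite{dong}. When tokens are regarded as particles on a sphere and depth as time~\cite{glpr}, this collapse is convergence to consensus. Rodr\'iguez Abella, Silvestre and Tabuada~\cite{rst} asked whether it is caused by the architecture or by the particular weights. They fed the output of GPT-2 and GPT-Neo back as input many times, and found that consensus persists when the trained weights are replaced by fixed random ones \cite[\S6.2]{rst}. A network whose layers are reused in this way is called \emph{looped}, and is also an architecture in its own right~\cite{universal}.

The known global theorems do not reach that experiment. For causal attention, consensus from almost every initial condition is known for identity value matrices~\cite{rst,kpr}, and in some regimes for one constant value matrix with a repeated top eigenvalue~\cite{yi}. The other causal results of~\cite{rst} concern one head, a symmetric value matrix and a hemisphere of initial conditions, and in the time-varying case they reach only a neighborhood of consensus. Some restriction on the weights is unavoidable, since Yi~\cite{yi} constructed attractors other than consensus with a positive diagonal value matrix. The survey~\cite{survey} notes that a general asymptotic analysis is still lacking.

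Random weights have been studied when they are drawn afresh in every layer~\cite{cowsik,fedorov,koubbi}. The tokens then form a Markov chain. A looped network is instead one deterministic nonlinear system, whose state depends on all of its weights after a single pass. An estimate for typical prompts leaves out a set of positive measure, and that set could contain an attractor. To rule this out one has to control every trajectory.

\begin{table}[ht]
\caption{The two regimes of model \eqref{eq:model} under Hypothesis~\ref{hyp}.}\label{table}
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textbf{Regime} & $(1+\mu)^2+\sigma^2>1$ & $(1+\mu)^2+\sigma^2<1$\\\hline
\textbf{\# of heads} & $h\geq1$ & $h\geq1$\\\hline
\textbf{Query--key matrices} & Time varying, bounded & Time varying, bounded\\\hline
\textbf{Value matrices} & Gaussian, periodic & Gaussian, periodic\\\hline
\textbf{\# of tokens} & Any & At least $\ell_0$\\\hline
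\textbf{Result} & Theorem~\ref{thm:collapse} & Theorem~\ref{thm:nocollapse}\\\hline
\textbf{Statement} & Exponential consensus & No consensus\\\hline
\textbf{Initial conditions} & Almost all & Almost all\\\hline
\end{tabular}
\end{table}

\subsection*{Contributions of the paper}

We answer the question of~\cite{rst} for the discrete-time attention model of that paper, with small steps and Gaussian value matrices. As there, feed-forward layers are omitted. We draw $L$ layers of width $d$ once and repeat them forever. The value matrices of a layer add up to $\mu\I+\sigma G$, where $G$ has independent $\mathcal N(0,1/d)$ entries. Put
\[
S=\sqrt{(1+\mu)^2+\sigma^2}.
\]
For $S\neq1$, $L\geq L_0$ and $d\geq d_0$, the alternative in Table~\ref{table} holds with probability at least $1-Le^{-c_0d}$. Theorem~\ref{thm:collapse} gives exponential consensus for almost every prompt when $S>1$. Theorem~\ref{thm:nocollapse} shows that the long prompts which reach consensus form a null set when $S<1$. Collapse is therefore forced at centered weights, and it disappears once $\mu$ drops below $\sqrt{1-\sigma^2}-1$.

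The width and the period stay fixed while the number of passes tends to infinity. One event serves all prompt lengths and all query--key matrices within the norm bound, including those chosen after seeing the value matrices. No symmetry, eigenvalue gap or hemisphere is assumed, and the consensus point may rotate forever.

The proof compares two exponential rates. An atypical step of a trajectory has a probability cost, and the trajectory can exist only if the growth of volumes of some dimension $\theta d$ pays for it (Section~\ref{sec:uniform}). Away from consensus, such payment is possible only for $\theta=0$ or $\theta=1$ (Section~\ref{sec:dissipation}). In the first case the token approaches the first token. In the second the dynamics expands full-dimensional volume, which can continue forever only on a null set. To apply this to reused weights, we show that the first token eventually lies near a subspace of small relative dimension that is independent of the next few layers (Section~\ref{sec:first}).

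Several ideas are borrowed. The induction over tokens through input-to-state stability is that of~\cite{rst}. Deducing almost global convergence from volume expansion goes back to Rantzer~\cite{rantzer}, and to Angeli~\cite{angeli} for systems with inputs. The comparison of cost and volume is in the spirit of the volume lemma of Bowen and Ruelle~\cite{bowen} and of first-moment proofs of topological trivialization~\cite{fyodorov}.

\subsection*{Notations and conventions}

The Euclidean norm, also on exterior powers, is $|\cdot|$, and the operator norm is $\|\cdot\|$. We write $\pi(w)=w/|w|$, and $\Pi_x=\I-xx^\top$ for a unit vector $x$. The coordinate vectors are $\mathsf e_j$, and $\mathsf e_J=\bigwedge_{j\in J}\mathsf e_j$. Matrices act on multivectors through their exterior powers. A \emph{Ginibre matrix} is a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. We use four standard facts~\cite{anderson,davidson,vershynin}.
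\begin{enumerate}
\item[(G1)] A Ginibre matrix has norm greater than $3$ with probability at most $e^{-d/2}$.
\item[(G2)] A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2b^2)}$.
\item[(G3)] The unit sphere of $\R^m$ has an $\eps$-net of at most $(1+2/\eps)^m$ points.
\item[(G4)] If $g$ is centered Gaussian and $w$ is fixed, then $\mathbb P(|w+g|\leq t)\leq\mathbb P(|g|\leq t)$.
\end{enumerate}

\section{Dynamics of looped transformers}

\subsection{Discrete-time attention model}

The state is a tuple $(y_1,\dots,y_\ell)\in(\Sph)^\ell$ of tokens, and its initial value is the \emph{prompt}. ``Almost every'' refers to surface measure. Layer $k\geq0$ acts by
\begin{equation}\label{eq:model}
\begin{gathered}
y_i(k+1)=\pi\Big(y_i(k)+\sum_{\eta=1}^h\sum_{j=1}^i\alpha^\eta_{ij}(k)\,U_\eta(k)y_j(k)\Big),\\
\alpha^\eta_{ij}(k)=\frac{\exp\big(y_i(k)^\top P_\eta(k)y_j(k)\big)}{\sum_{l=1}^i\exp\big(y_i(k)^\top P_\eta(k)y_l(k)\big)}.
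\end{gathered}
\end{equation}
Here $U_\eta$ and $P_\eta$ are the value and query--key matrices of head $\eta$. This is the auto-regressive version of the model in \cite[\S2.2]{rst}, with constant factors absorbed into $U_\eta$. The following is assumed throughout.

\begin{hypothesis}\label{hyp}
The numbers $h\geq1$, $\mu\in\R$, $\sigma>0$ and $\beta\geq0$ are fixed, and:
\begin{enumerate}
\item $U_\eta(k)=\frac\mu h\I+\frac\sigma{\sqrt h}G_\eta(k)$, where the $G_\eta(k)$ with $1\leq\eta\leq h$ and $0\leq k<L$ are independent Ginibre matrices, and $G_\eta(k+L)=G_\eta(k)$;
\item $\|P_\eta(k)\|\leq\beta$ for all $\eta$ and $k$;
\item the step size $\tau=|\mu|+3\sigma\sqrt h$ satisfies $\tau(1+2\beta)\leq1/10$.
\end{enumerate}
\end{hypothesis}

The $P_\eta(k)$ need not be periodic and may depend on the value matrices. Condition (3) makes the layers invertible. Small steps are also the regime in which the differential equation of~\cite{rst} is derived.

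\begin{definition}
An assertion holds \emph{with high probability} if there are $L_0,d_0,c_0>0$ such that it fails with probability at most $Le^{-c_0d}$ whenever $L\geq L_0$ and $d\geq d_0$. These constants may depend on $h,\mu,\sigma,\beta$ and on parameters fixed in the assertion. They never depend on $d$, $L$, $\ell$ or the $P_\eta(k)$.
\end{definition}

By (G1), the event $\mathcal G$ that all $\|G_\eta(k)\|\leq3$ holds with high probability. All deterministic estimates are made on $\mathcal G$, where $\sum_\eta\|U_\eta(k)\|\leq\tau$.

For $a\in[0,1]^h$ with mean entry $\bar a$, define
\[
V_a=\sum_\eta a_\eta U_\eta,\qquad c_a=1+\mu\bar a,\qquad\sigma_a=\frac{\sigma|a|}{\sqrt h},\qquad S_a=\sqrt{c_a^2+\sigma_a^2}.
\]
Then $\I+V_a$ has the law of $c_a\I+\sigma_aG$ with $G$ Ginibre. Moreover $0.9\leq c_a\leq1.1$ and $\sigma_a\leq1/30$. A scalar subscript $b$ stands for $(b,\dots,b)$. Thus $S=S_1$, and we write $U=V_1$.

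\begin{lemma}\label{lem:lip}
Let $z,\tilde z$ be unit vectors, let $|v|,|\tilde v|\leq1/10$, and let $|v-\tilde v|\leq|z-\tilde z|/10$. Then
\[
\tfrac34|z-\tilde z|\leq|\pi(z+v)-\pi(\tilde z+\tilde v)|\leq\tfrac54|z-\tilde z|.
\]
\end{lemma}

\begin{proof}
The vectors $w=z+v$ and $\tilde w=\tilde z+\tilde v$ satisfy
\begin{equation}\label{eq:polar}
|w||\tilde w|\,|\pi(w)-\pi(\tilde w)|^2=|w-\tilde w|^2-(|w|-|\tilde w|)^2.
\end{equation}
For $z\neq\tilde z$, the numbers $|w|$, $|\tilde w|$ and $|w-\tilde w|/|z-\tilde z|$ lie in $[0.9,1.1]$. Expanding the squares gives $\big||w|^2-|\tilde w|^2\big|\leq0.42|z-\tilde z|$, so $\big||w|-|\tilde w|\big|\leq|z-\tilde z|/4$. Both bounds follow.
\end{proof}

\begin{lemma}\label{lem:jac}
Fix a layer and the tokens $y_1,\dots,y_{i-1}$, and write the update of token $i$ as $z\mapsto\pi(z+v(z))$. This map of $\Sph$ is injective. Its Jacobian at $z$ is at least
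\[
\frac{\det(\I+V_a)}{4r^{d-1}},\qquad\text{where }a=(\alpha^\eta_{ii})_\eta,\quad r=|z+v(z)|.
\]
\end{lemma}

\begin{proof}
Extend $v$ to the unit ball by the same formula. The scores $z^\top P_\eta y_j$ and $z^\top P_\eta z$ have gradients $n_j$ of norm at most $2\beta$, and $\nabla\alpha^\eta_{ij}=\alpha^\eta_{ij}(n_j-\sum_l\alpha^\eta_{il}n_l)$. By Cauchy--Schwarz, $\sum_j|\nabla\alpha^\eta_{ij}|\leq2\beta$. Hence
\[
Dv-V_a=\sum_\eta\sum_{j\leq i}U_\eta y_j(\nabla\alpha^\eta_{ij})^\top\qquad(y_i=z)
\]
has nuclear norm at most $2\beta\tau$. In particular $\|Dv\|\leq1/10$, and Lemma~\ref{lem:lip} gives injectivity.

Let $B=\I+Dv$ and let $z^+$ be the image of $z$. The tangent map is $r^{-1}\Pi_{z^+}B$ restricted to $z^\perp$. By the cofactor formula, its Jacobian is $r^{1-d}\det B\,|z^\top B^{-1}z^+|$. The last factor is at least $z^\top z^+-1/9\geq1/2$. Integrating the derivative of $\log\det$ along the segment from $\I+V_a$ to $B$ gives $|\log\det B-\log\det(\I+V_a)|\leq\frac{10}9\cdot2\beta\tau\leq\log2$.
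\end{proof}

\subsection{Two-token model}

Let $\kappa=1/(1+e^{2\beta})$ and $\mathcal A=[0,1-\kappa]^h$. For $i\geq2$, the self-attention weights $(\alpha_{ii}^\eta)_\eta$ lie in $\mathcal A$. If all predecessors of a token $z$ sit at the same point $x$, one layer maps $(x,z)$ to
\begin{equation}\label{eq:pair}
x^+=\pi\big((\I+U)x\big),\qquad z^+=\pi\big((\I+U)x+(\I+V_a)(z-x)\big).
\end{equation}
We treat $a$ as an arbitrary input. A \emph{pair trajectory} of length $T$ is a solution $(x_t,z_t)_{0\leq t\leq T}$ of \eqref{eq:pair} through $T$ consecutive layers, with any inputs $a_t\in\mathcal A$. Neither $\ell$ nor $P_\eta$ appears in this definition.

\begin{lemma}\label{lem:compare}
Let $i\geq2$, and suppose that $|y_j(k+t)-y_1(k+t)|\leq\eps$ for $j<i$ and $0\leq t<T$. Consider the pair trajectory starting from $(y_1(k),y_i(k))$ at layer $k$ with $a_t=(\alpha^\eta_{ii}(k+t))_\eta$. Then $|y_i(k+t)-z_t|\leq2^T\eps$ for $t\leq T$. At each step, the norms of the two updates before normalization differ by at most $2^{T+1}\eps$.
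\end{lemma}

\begin{proof}
Replacing each $y_j$, $j<i$, by $y_1$ while keeping the attention weights changes the unnormalized update by at most $\eps/10$. By \eqref{eq:polar} and Lemma~\ref{lem:lip}, each layer multiplies the error by at most $5/4$ and adds at most $\eps/9$. Both claims follow.
\end{proof}

We now introduce coordinates for one step. Write
\[
\lambda=|z-x|=2\sin\varphi,\qquad z-x=\lambda e,\qquad e=\cos\varphi\,u-\sin\varphi\,x,
\]
where $0\leq\varphi\leq\pi/2$ and $u\perp x$ is a unit vector. Put
\[
X=(\I+U)x,\quad W=(\I+V_a)e,\quad r=|X+\lambda W|,\quad\gamma=-\frac{2X^\top W+\lambda|W|^2}{|X|+r},\quad p=|W+\gamma x^+|.
\]
Since $\lambda\gamma=|X|-r$, we have $r(z^+-x^+)=\lambda(W+\gamma x^+)$. Therefore
\begin{equation}\label{eq:chord}
e^+=\frac{(\I+V_a)e+\gamma x^+}{p},\qquad\lambda^+=\frac pr\,\lambda,\qquad p\cos\varphi^+=|\Pi_{x^+}W|.
\end{equation}
We have $|\gamma|\leq|W|\leq2$, and Lemma~\ref{lem:lip} gives $3/4\leq p/r\leq5/4$ and $1/2\leq p\leq2$. These formulas and bounds extend continuously to $\lambda=0$ for any $u\perp x$.

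Let $\Gamma$ be the Gram matrix of the $2h+2$ vectors
\[
x,\ G_1x,\dots,G_hx,\ u,\ G_1u,\dots,G_hu,
\]
and let $\Gamma^x$ be the Gram matrix of the first $h+1$ of them. We call $\rec=(\varphi,a,\Gamma)$ the \emph{record} of the step. Let $\mathcal R$ be the set of records that occur in some dimension with $a\in\mathcal A$ and all $\|G_\eta\|\leq3$. Compressing the $G_\eta$ to the span of the listed vectors realizes every record in dimension $2h+2$. Hence $\mathcal R$ is compact. The quantities $r,\gamma,p,\lambda^+,\varphi^+$ are continuous functions on it.

\section{Volume growth under random value matrices}

We compute the expansion of volumes of each dimension, as is classical for isotropic random matrices~\cite{newman}. For $a\in[0,1]^h$ and $\theta\in[0,1]$, let
\[
\Lambda_a(\theta)=\frac12\max_{t>0}\Big\{\theta\log\big(c_a^2+\sigma_a^2(1-\theta)t\big)-(1-\theta)(t-1-\log t)\Big\}.
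\]
The expression in braces is nondecreasing for $t\leq1$ and nonincreasing for $t\geq2$. Thus $\Lambda_a(\theta)$ is jointly continuous, with $\Lambda_a(0)=0$ and $\Lambda_a(1)=\log c_a$.

\begin{lemma}\label{lem:volume}
The function $\Lambda_a$ has the following properties.
\begin{enumerate}
\item For every fixed decomposable $m$-vector $w$,
\[
\E|(\I+V_a)w|^2\leq6d\,e^{2d\Lambda_a(m/d)}|w|^2.
\]
The same bound holds for $\I+V_a^\top$.
\item $\Lambda_a(\theta)\leq\theta\log S_a-\theta^2c_a^2\sigma_a^2/(2S_a^4)$.
\item If $0<\omega\leq1$, $\xi\in\R$, $\nu>0$ and $q_0=\sqrt{(c_a\omega+\sigma_a\xi)^2+\sigma_a^2\nu^2}$, then
\[
\Lambda_a(\theta)-\theta\log q_0\leq-\theta\log\omega+\tfrac12(\xi^2+\nu^2-1)-\log\nu.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The law of $V_a$ is invariant under transposition and orthogonal conjugation, so take $w=\mathsf e_1\wedge\dots\wedge\mathsf e_m$. Put $j=d-m$ and expand $\bigwedge_l(c_a\mathsf e_l+\sigma_aG\mathsf e_l)$. Distinct terms are orthogonal in expectation, by the sign symmetry of the columns of $G$. In a term with $i$ Gaussian factors, only their components in a space of dimension $j+i$ matter, and these span a squared volume of mean $(j+i)!/(j!\,d^i)$. The expectation is therefore
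\[
\sum_{i=0}^m\binom mi c_a^{2(m-i)}\Big(\frac{\sigma_a^2}d\Big)^i\frac{(j+i)!}{j!}
=\int_0^\infty\Big(c_a^2+\frac{\sigma_a^2y}d\Big)^m\frac{y^je^{-y}}{j!}\,dy.
\]
The integrand is at most $e^{2d\Lambda_a(m/d)}$. For $j\geq1$ this follows from $y=jt$ and $j!\geq(j/e)^j$, and for $j=0$ the integrand is decreasing. Its logarithmic derivative is at most $-1/4$ for $y\geq2d$. So the integral is at most $(2d+4)e^{2d\Lambda_a(m/d)}$.

(2) Put $b=\sigma_a^2/S_a^2$. Bound the first logarithm in the definition of $\Lambda_a$ by $\log S_a^2+b((1-\theta)t-1)$ and maximize over $t$. This gives
\[
2\Lambda_a(\theta)-\theta\log S_a^2\leq-\theta b-(1-\theta)\log(1-\theta b)\leq-\theta b+\frac{(1-\theta)\theta b}{1-\theta b}\leq-\theta^2b(1-b).
\]

(3) Fix $t>0$ and put $c=c_a\omega$, $y=(1-\theta)t$ and $Z=q_0^2/(c^2+\sigma_a^2y)$. Since $c_a^2+\sigma_a^2y\leq(c^2+\sigma_a^2y)/\omega^2$, it suffices to show that
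\[
-\theta\log Z-(1-\theta)(t-1-\log t)\leq\xi^2+\nu^2-1-\log\nu^2.
\]
The left side equals $-\log Z-y+(1-\theta)(1+\log(tZ))$. Applying $\log s\leq s-1$ to $s=tZ$ and to $s=\nu^2/Z$ bounds it by $\nu^2/Z-1-\log\nu^2+y(Z-1)$. If $\sigma_a=0$, then $Z=1$ and we are done. Otherwise, substituting $\sigma_a^2y=q_0^2/Z-c^2$ gives
\[
\xi^2+\nu^2-\frac{\nu^2}Z-y(Z-1)=\frac{(c+\sigma_a\xi-cZ)^2}{\sigma_a^2Z}\geq0.\qedhere
\]
\end{proof}

For full-dimensional volumes we also need a lower bound.

\begin{lemma}\label{lem:det}
Fix $\eps>0$. With high probability, $\det(\I+V_a(k))\geq(c_ae^{-\eps})^d$ for all $k$ and all $a\in[0,1]^h$.
\end{lemma}

\begin{proof}
Fix $a$ and $k$, and let $B=\I+V_a(k)$. On $\mathcal G$, polar coordinates show that $1/\det B$ is the average of $|Bv|^{-d}$ over $v\in\Sph$, and $|Bv|^{-d}\leq4|Bv|^{2-d}$. The vector $Bv-c_av$ has a rotation-invariant law, and $|\cdot|^{2-d}$ is superharmonic for $d\geq3$. Hence $\E[\mathbf 1_{\mathcal G}/\det B]\leq4c_a^{2-d}$. Markov's inequality gives the claim with $\eps/2$ for all $L$ layers and all $a$ in a fixed finite grid. This suffices, because $d^{-1}\log\det B-\log c_a$ is Lipschitz in $a$ on $\mathcal G$, uniformly in $d$.
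\end{proof}

\section{Dynamics of the first token}\label{sec:first}

The first token performs a power iteration with the matrices
\[
M_k=(\I+U(k+L-1))\cdots(\I+U(k)).
\]
Almost surely they are similar to each other. Let $\rho$ be their spectral radius.

The matrix $M_0$ has a density, and the discriminant of the characteristic polynomial of its symmetric square is a nonzero polynomial in its entries. So the products of unordered pairs of its eigenvalues, squares included, are almost surely distinct. The eigenvalues of modulus $\rho$ then consist of one simple real eigenvalue or one simple conjugate pair. Let $E_k$ be the corresponding real invariant line or plane of $M_k$. For every $y_1(0)$ outside the complementary invariant subspace of $M_0$,
\begin{equation}\label{eq:first}
\dist(y_1(k),E_k)\to0.
\end{equation}

A non-normal matrix can have a spectral radius far below its norm. The next lemma excludes this, using the last layer as a Gaussian regularization of a determinant (cf.~\cite{sniady}).

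\begin{lemma}\label{lem:radius}
Fix $\eps>0$. With high probability, $(Se^{-\eps})^L\leq\rho\leq\|M_k\|\leq(Se^{\eps})^L$ for all $k$.
\end{lemma}

\begin{proof}
For a fixed unit vector $v$, the norm $|M_kv|$ is a product of $L$ independent copies of $s=|(1+\mu)\mathsf e_1+\sigma G\mathsf e_1|$. We have $\E s\leq S$, and $\E s\to S$ as $d\to\infty$. By the arithmetic--geometric mean inequality and (G2),
\[
\mathbb P\big(|M_kv|>(Se^{\eps/2})^L\big)\leq\exp\big(-dLS^2\eps^2/(8\sigma^2)\big).
\]
A union bound over a $\frac12$-net of at most $5^d$ points proves the upper bound for large $L$.

For the lower bound, write $M_0=AN$ with $A=\I+U(L-1)$, and put $R=(Se^{-\eps})^L$. Let $Nv_j=s_jw_j$ be a singular value decomposition, with $s_1\geq\dots\geq s_d$. By (G1)--(G3) there is $\theta>0$ such that one layer stretches all vectors of a given subspace of dimension $m=\lceil\theta d\rceil$ by at least $Se^{-\eps/4}$, except with probability exponentially small in $d$. Apply this to the successive images of a fixed subspace. With high probability,
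\begin{equation}\label{eq:many}
\prod_{j\leq m}\frac{s_j}R\geq\Big(\frac{(Se^{-\eps/4})^{L-1}}R\Big)^m\geq e^{\theta d\eps L/2}.
\end{equation}

Condition on $N$, and let $n$ be the number of $s_j$ greater than $R/4$. The number $|\det(\I-M_0/R)|$ is the volume spanned by the vectors $v_j-(s_j/R)Aw_j$. On $\mathcal G$, those with $j>n$ span a volume of at least $2^{-d}$, since $M_0/R$ has norm at most $1/2$ on the span of these $v_j$.

For $j\leq n$, write the distance from the $j$th vector to the span of the later ones as $\sigma(s_j/R)\xi_j$. The vectors $Aw_j$ are independent Gaussians. Given the later ones, $\xi_j$ is at least the norm of a shifted $\mathcal N(0,\I/d)$ vector in $\R^j$. By (G4), the conditional mean of $\xi_j^{-1/2}$ is at most $C(d/j)^{1/4}$, for an absolute constant $C\geq1$. Hence $\E\prod_{j\leq n}\xi_j^{-1/2}\leq(Ce)^d$, and $\prod_{j\leq n}\xi_j\geq(Ce^2)^{-2d}$ except with probability $e^{-d}$.

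Finally, $\prod_{j\leq n}(s_j/R)\geq4^{-d}\prod_{j\leq d}\max(1,s_j/R)$. Combining these bounds with \eqref{eq:many} gives
\[
|\det(\I-M_0/R)|\geq\Big(\frac{\sigma e^{\theta\eps L/2}}{8C^2e^4}\Big)^d>2^d
\]
for large $L$. This is impossible if $\rho\leq R$.
\end{proof}

The space $E_k$ depends on every layer. Nevertheless, it can be approximately located without looking at the layers that come next.

\begin{lemma}\label{lem:decouple}
Fix $T\geq1$ and $\theta,\zeta\in(0,1)$. For $L>T$ there are subspaces $F_k$ of dimension $m=\lceil\theta d\rceil$, with $F_k$ independent of the layers $k,\dots,k+T-1$, such that with high probability every unit vector of $E_k$ lies within $\zeta$ of $F_k$, for all $k$.
\end{lemma}

\begin{proof}
Write $M_k=NA$, where $A$ is the product over those $T$ layers and $N$ is the product over the other $L-T$. Let $F_k$ be spanned by the top $m$ left singular vectors of $N$, and let $s_m$ be the $m$th singular value. Put $b=(1+\mu)^2\sigma^2/(2S^4)>0$. By Lemma~\ref{lem:volume}(1) and (2),
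\[
\E s_m^{2m}\leq\sum_{|J|=m}\E|N\mathsf e_J|^2\leq2^d(6d)^L\big(Se^{-b\theta}\big)^{2m(L-T)}.
\]
For large $L$ and $d$, Markov's inequality gives $s_m\leq(Se^{-b\theta/2})^L$ except with probability $e^{-d}$.

The inverse of $M_k|_{E_k}$ has norm at most $\|M_k\|/\rho^2$. This is clear for a line, and for a plane it holds because the two singular values have product $\rho^2$. By Lemma~\ref{lem:radius} with $\eps=b\theta/12$, this norm is at most $S^{-L}e^{b\theta L/4}$. A unit vector $x\in E_k$ thus equals $NAv$ with $|Av|\leq2^TS^{-L}e^{b\theta L/4}$. Consequently
\[
\dist(x,F_k)\leq s_m|Av|\leq2^Te^{-b\theta L/4}\leq\zeta
\]
for large $L$. By periodicity there are only $L$ values of $k$ to consider.
\end{proof}

\section{Dissipation inequalities for one layer}\label{sec:dissipation}

This section and the next concern the collapsing side of the threshold.

\begin{hypothesis}\label{hyp:super}
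$S>1$.
\end{hypothesis}

A state that is independent of the layer has $\Gamma\approx\I$. We begin with this typical case, in which \eqref{eq:pair} reduces to a correlation map of the kind used in signal propagation~\cite{cowsik}.

\begin{lemma}\label{lem:typical}
Let $f=|\Pi_{x^+}(\I+V_a)x|$.
\begin{enumerate}
\item $S_*:=\max_{a\in\mathcal A}S_a<S$.
\item There is $f_0\in(0,1]$ such that $f\geq f_0$ for every record with $\Gamma^x=\I$.
\item If $\Gamma=\I$ and $\lambda>0$, then $\lambda^+<\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By convexity, $S_a^2\leq(1+\mu\bar a)^2+\sigma^2\bar a\leq1-\bar a+\bar aS^2\leq S^2-\kappa(S^2-1)$.

(2) In the orthonormal system $x,G_1x,\dots,G_hx$, the vectors $X$ and $(\I+V_a)x$ have coordinates
\[
\big(1+\mu,\tfrac\sigma{\sqrt h},\dots,\tfrac\sigma{\sqrt h}\big)\qquad\text{and}\qquad\big(1+\mu\bar a,\tfrac{\sigma a_1}{\sqrt h},\dots,\tfrac{\sigma a_h}{\sqrt h}\big).
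\]
They are parallel only if $a=(1,\dots,1)$, which lies outside the compact set $\mathcal A$.

(3) Put $b=X^\top(\I+V_a)x/S^2$, $n=S_a^2/S^2$ and $w=\lambda^2/2\in(0,2]$. By (1) and (2), $b^2<n<1$. Since $|X|=S$, $|W|=S_a$ and $X^\top W=-bS^2\sin\varphi$, we have
\[
x^\top z=1-w,\qquad(x^+)^\top z^+=\frac{1-wb}{\sqrt{1-2wb+2wn}}.
\]
We show that the second number is larger. If $w<1$, this follows from $n<1$ and
\[
(1-wb)^2\geq(1-w)^2+2w(1-w)(1-b)\geq(1-w)^2\big(1+2w(1-b)\big).
\]
If $w\geq1$ and $wb\leq1$, then $(x^+)^\top z^+\geq0\geq1-w$, and $b<1$ excludes equality in both places. If $wb>1$, then $n>b^2$ and $0<w-1/b<w-1$ give
\[
|(x^+)^\top z^+|<\frac{w-1/b}{\sqrt{(w-1/b)^2+w(2-w)}}\leq\frac{w-1}{\sqrt{(w-1)^2+w(2-w)}}=w-1.\qedhere
\]
\end{proof}

The cost of an atypical Gram matrix is the Wishart rate function
\[
\mathcal I(\Gamma)=\tfrac12\big(\tr\Gamma-(2h+2)-\log\det\Gamma\big)\in[0,\infty],
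\]
which vanishes only at $\Gamma=\I$. The direction $u$ is not determined by $e$ when $z=-x$, so we introduce a cutoff there. Put $\delta=f_0/20$ and $K_0=1+\log(4/\delta)$. Fix a continuous $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,\infty)$. Define
\begin{gather*}
\iota(\rec)=\chi(\cos\varphi)\min\{\mathcal I(\Gamma),K_0\},\qquad\psi(\varphi)=\log\max\{\cos\varphi,\delta\},\qquad q=p\,e^{\psi(\varphi^+)-\psi(\varphi)},\\
\Delta(\rec,\theta)=\iota(\rec)-\Lambda_a(\theta)+\theta\log q.
\end{gather*}
The \emph{slack} $\Delta$ is continuous on $\mathcal R\times[0,1]$. It is the cost of the step minus the growth rate of $\theta d$-dimensional volumes under \eqref{eq:chord}, corrected by the bounded storage function $\psi$.

\begin{lemma}\label{lem:slack}
If $\Gamma^x=\I$, then $\Delta(\rec,\theta)\geq0$. If also $\Delta(\rec,\theta)=0$, then:
\begin{enumerate}
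\item for $\lambda=0$, we have $p\leq S_a$;
\item for $\lambda>0$, either $\theta=0$ and $\lambda^+<\lambda$, or $\theta=1$ and $q<c_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\cos\varphi<\delta$. By \eqref{eq:chord} and Lemma~\ref{lem:typical}(2),
\[
p\cos\varphi^+\geq f_0\sin\varphi-2\cos\varphi\geq17\delta.
\]
Hence $q\geq17$ and $\cos\varphi^+>\cos\varphi$, that is, $\lambda^+<\lambda$. Since $\Lambda_a(\theta)\leq\theta\log2$, we get $\Delta\geq\theta\log(17/2)$. This proves the lemma in this case.

Now let $\cos\varphi\geq\delta$. Since $q\geq\delta/2$, we have $\Delta\geq1$ if $\mathcal I(\Gamma)\geq K_0$. We may thus assume that $\iota=\mathcal I(\Gamma)<\infty$, so that $\Gamma$ is nonsingular. Write $a=|a|\hat a$ with $|\hat a|=1$ and let $g=\sum_\eta\hat a_\eta G_\eta u$. Then $(\I+V_a)u=c_au+\sigma_ag$. Let $H$ be the span of $x,G_1x,\dots,G_hx$, and let $u',g'$ be the projections of $u,g$ onto $H^\perp$. Put
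\[
\omega=|u'|,\qquad\xi=g'^\top u'/\omega,\qquad\nu=\sqrt{|g'|^2-\xi^2}.
\]

Recombine $G_1u,\dots,G_hu$ by an orthogonal $h\times h$ matrix so that the first becomes $g$. This leaves $\mathcal I(\Gamma)$ unchanged. By Gram--Schmidt, $\mathcal I(\Gamma)$ is the sum over the $2h+2$ vectors $v$ of $\frac12(|v|^2-1)-\log d_v$, where $d_v$ is the distance from $v$ to the span of its predecessors. Every term is nonnegative. Keeping those of $u$ and $g$ gives
\[
\mathcal I(\Gamma)\geq-\log\omega+\tfrac12(|g|^2-1)-\log\nu.
\]
By \eqref{eq:chord}, $q\geq p\cos\varphi^+/\cos\varphi=|Y|$, where
\[
Y=\Pi_{x^+}\big(c_au+\sigma_ag-\tan\varphi\,(\I+V_a)x\big).
\]
Both $x^+$ and $(\I+V_a)x$ lie in $H$. So the component of $Y$ in $H^\perp$ is $c_au'+\sigma_ag'$, whose norm is the number $q_0$ of Lemma~\ref{lem:volume}(3). That lemma now yields
\begin{equation}\label{eq:three}
\Delta\geq(1-\theta)\log\frac1\omega+\frac12|g-g'|^2+\theta\log\frac{|Y|}{q_0}.
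\end{equation}
All three terms are nonnegative, so $\Delta\geq0$. Note also that
\begin{equation}\label{eq:forcing}
u,g\perp H\quad\Longrightarrow\quad|Y|^2=q_0^2+f^2\tan^2\varphi,
\end{equation}
and that $\Gamma=\I$ implies $u,g\perp H$ and $q_0=S_a$.

Suppose that $\Delta=0$ and $\lambda=0$, so that $p=q=|Y|$. If $\theta=0$, then $\Gamma=\I$ and $p=S_a$. If $\theta>0$, then $\theta\log p\leq\Lambda_a(\theta)\leq\theta\log S_a$. This proves (1).

Suppose that $\Delta=0$ and $\lambda>0$. For $0<\theta<1$, \eqref{eq:forcing} shows that the three terms in \eqref{eq:three} cannot all vanish. If $\theta=0$, then $\Gamma=\I$, and Lemma~\ref{lem:typical}(3) applies. If $\theta=1$, then $\log(c_a/q)=\mathcal I(\Gamma)$. This number is positive, because $\Gamma=\I$ would give $q\geq|Y|>S_a\geq c_a$. This proves (2).
\end{proof}

\begin{lemma}\label{lem:dissipation}
The following inequalities hold for all $\theta\in[0,1]$.
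\begin{enumerate}
\item For each $\eps>0$ there are $C,\eps'>0$ such that every record with $\|\Gamma^x-\I\|\leq\eps'$ and $\lambda\leq\eps'$ satisfies
\[
\log(p/r)\leq\log(S_a/S)+\eps+C\Delta.
\]
\item For each $\lambda_{\min}>0$ there are $b,C,C',\eps'>0$ such that every record with $\|\Gamma^x-\I\|\leq\eps'$ and $\lambda\geq\lambda_{\min}$ satisfies
\[
\log(c_a/q)\geq b-C\Delta-C'(1-\theta)(\lambda-\lambda^+).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K\subset\mathcal R\times[0,1]$ be a compact set on which $\Delta\geq0$, and let $F$ be continuous and positive on $\mathcal K\cap\{\Delta=0\}$. For large $C$, the function $F+C\Delta$ is then bounded below by a positive constant on $\mathcal K$, and hence on a neighborhood of $\mathcal K$.

For (1), take $\mathcal K=\{\Gamma^x=\I,\ \lambda=0\}$, on which $r=S$, and $F=\log(S_a/S)+\eps-\log(p/r)$. Positivity is Lemma~\ref{lem:slack}(1).

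For (2), take $\mathcal K=\{\Gamma^x=\I,\ \lambda\geq\lambda_{\min}\}$ and $F=\log(c_a/q)+C'(1-\theta)(\lambda-\lambda^+)$. By Lemma~\ref{lem:slack}(2), the set $\mathcal K\cap\{\Delta=0\}$ splits into two compact parts. On the part with $\theta=1$ we have $F>0$. On the part with $\theta=0$, the difference $\lambda-\lambda^+$ has a positive minimum, so $F>0$ for large $C'$.

In both cases the compact sets in the statement decrease to $\mathcal K$ as $\eps'\to0$. They therefore lie in the neighborhood for small $\eps'$.
\end{proof}

\section{A uniform estimate over all trajectories}\label{sec:uniform}

We keep Hypothesis~\ref{hyp:super}. Our aim is to show that no trajectory can accumulate much slack.

\begin{definition}
A pair trajectory of length $T$ with $z_0\neq x_0$ is \emph{$\eps$-regular} if $\|\Gamma_t^x-\I\|\leq\eps$ for $t<T$ and there are $1\geq\theta_0\geq\dots\geq\theta_{T-1}\geq0$ with
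\[
\sum_{t<T}\Delta(\rec_t,\theta_t)\leq\eps T.
\]
\end{definition}

Monotonicity is used through summation by parts. If $(\theta_t)$ is a monotone sequence in $[0,1]$ and $(\phi_t)$ takes values in an interval of length $b$, then
\begin{equation}\label{eq:abel}
\Big|\sum_{t<T}\theta_t(\phi_{t+1}-\phi_t)\Big|\leq b.
\end{equation}

\begin{lemma}\label{lem:window}
For every $\eps>0$ there is $T_0(\eps)$ such that, for each $T\geq T_0(\eps)$, there are $\zeta\in(0,1)$ and $c_1>0$ with the following property for all large $d$. Fix $\bar x\in\Sph$ and take $T$ independent layers. Outside an event of probability $e^{-c_1d}$, if all $\|G_\eta(t)\|\leq3$, then every pair trajectory with $|x_0-\bar x|\leq\zeta$ and $z_0\neq x_0$ is $\eps$-regular.
\end{lemma}

\begin{proof}
\textbf{The cost of a fixed state.} For a unit vector $x$ and any $e\in\R^d$, put
\[
\iota_t(x,e)=\chi(|\Pi_xe|)\min\{\mathcal I(\Gamma),K_0\},
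\]
where $\Gamma$ is formed from $x$, $u=\pi(\Pi_xe)$ and layer $t$. The value is $0$ if $\Pi_xe=0$. Along a pair trajectory, $\iota_t(x_t,e_t)=\iota(\rec_t)$. For $\|G_\eta(t)\|\leq3$ and $|e|\leq2$, this function has a modulus of continuity in $(x,e)$ that does not depend on $d$. Choose $\eps_1\in(0,1/2)$, independently of $T$, so that moving $x$ and $e$ by at most $2\eps_1$ changes $\iota_t$ and $\Gamma^x$ by at most $\eps/2$.

For fixed orthonormal $x,u$, the $2h$ vectors $G_\eta x,G_\eta u$ are independent $\mathcal N(0,\I/d)$. Gram--Schmidt, starting with $x$ and $u$, gives
\[
\mathcal I(\Gamma)=\frac12\sum_{j=1}^{2h}(A_j-1-\log A_j+A_j'),
\]
where $dA_j$ and $dA_j'$ are independent chi-squared variables with $d-1-j$ and $j+1$ degrees of freedom. For fixed $b\in(0,1)$, the Gamma integral and Stirling's formula show that $\E e^{bd\mathcal I}$ grows at most polynomially in $d$. Since $\iota_t\leq b\mathcal I+(1-b)K_0$ for every such $b$,
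\begin{equation}\label{eq:mgf}
\sup_{x,e}\E e^{d\iota_t(x,e)}\leq e^{o(d)}.
\end{equation}

\textbf{Freezing the scalars.} Fix $\mathbf s=(a_t,\gamma_t,p_t)_{t<T}$ in the compact set $(\mathcal A\times[-2,2]\times[\frac12,2])^T$. Let $\bar x_t$ be the trajectory of the first token from $\bar x$. With these scalars held fixed, \eqref{eq:chord} becomes an affine recursion. For $v\in\R^d$ define
\[
\bar e_0(v)=v,\qquad\bar e_{t+1}(v)=B_t\bar e_t(v)+\frac{\gamma_t}{p_t}\bar x_{t+1},\qquad B_t=\frac{\I+V_{a_t}(t)}{p_t}.
\]
The pair $(\bar x_t,\bar e_t(v))$ depends only on the layers before $t$. Let $\mathcal J$ be the average of $\exp\big(d\sum_{t<T}\iota_t(\bar x_t,\bar e_t(v))\big)$ over the ball $|v|\leq2$. Successive conditioning and \eqref{eq:mgf} give $\E\mathcal J\leq e^{o(d)}$.

\textbf{The Gramian.} Let $\Phi_0=\I$, $\Phi_t=B_{t-1}\cdots B_0$, and
\[
\mathcal O=\sum_{t=0}^T\Phi_t^\top\Phi_t,\qquad
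\mathcal H(\mathbf s)=\max_{1\geq\theta_0\geq\dots\geq\theta_{T-1}\geq0}\ \sum_{t<T}\big(\Lambda_{a_t}(\theta_t)-\theta_t\log p_t\big).
\]
We claim that
\begin{equation}\label{eq:gramian}
\E\det\mathcal O\leq(T+1)^d(6d)^Te^{2d\mathcal H(\mathbf s)}.
\end{equation}
By Cauchy--Binet, $\det\mathcal O$ is the sum of $|w_0|^2$ over all $J_0,\dots,J_T\subset\{1,\dots,d\}$ with $\sum_t|J_t|=d$, where
\[
w_T=\mathsf e_{J_T},\qquad w_t=\mathsf e_{J_t}\wedge B_t^\top w_{t+1}.
\]
Fix the sizes $j_t=|J_t|$ and let $m_t=j_{t+1}+\dots+j_T$, a nonincreasing sequence. The $m_t$-vector $w_{t+1}$ is decomposable and independent of $B_t$, so Lemma~\ref{lem:volume}(1) applies to it. Also, $\sum_{|J|=j}|\mathsf e_J\wedge w|^2=\binom{d-m}j|w|^2$ for every $m$-vector $w$. The expected contribution of these sizes is therefore at most
\[
\prod_{t=0}^T\binom{d-m_t}{j_t}\prod_{t<T}6d\,e^{2d\Lambda_{a_t}(m_t/d)}p_t^{-2m_t}\leq\binom d{j_0,\dots,j_T}(6d)^Te^{2d\mathcal H(\mathbf s)}.
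\]
Summing the multinomial coefficients proves \eqref{eq:gramian}.

\textbf{From an average to every initial condition.} By Markov's inequality, for large $d$ and outside an event of probability $2e^{-d/2}$,
\[
\mathcal J\leq e^d,\qquad\det\mathcal O\leq(T+1)^de^{2d(\mathcal H(\mathbf s)+1)}.
\]
Assume these bounds, and let $v_0$ be any unit vector. The ellipsoid $(v-v_0)^\top\mathcal O(v-v_0)\leq\eps_1^2$ lies in the ball $|v|\leq2$ and fills the fraction $(\eps_1/2)^d(\det\mathcal O)^{-1/2}$ of it. It therefore contains a point $v$ with
\begin{equation}\label{eq:cheap}
\sum_{t<T}\iota_t(\bar x_t,\bar e_t(v))\leq\mathcal H(\mathbf s)+2+\log\frac2{\eps_1}+\frac12\log(T+1).
\end{equation}
Moreover $|\bar e_t(v)-\bar e_t(v_0)|=|\Phi_t(v-v_0)|\leq\eps_1$ for all $t\leq T$.

\textbf{Releasing the scalars.} Consider a pair trajectory with $|x_0-\bar x|\leq\zeta$, and let $\mathbf s'$ be its own sequence of scalars. By \eqref{eq:chord}, $e_t$ obeys the affine recursion with $(x_0,\mathbf s')$ in place of $(\bar x,\mathbf s)$. When all $\|G_\eta(t)\|\leq3$, solutions with unit initial value are Lipschitz in these data, uniformly in $d$. We can thus choose $\zeta$ and a finite grid of values of $\mathbf s$, both independent of $d$, such that the grid point nearest to $\mathbf s'$ satisfies
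\[
|x_t-\bar x_t|\leq\eps_1,\qquad|e_t-\bar e_t(e_0)|\leq\eps_1,\qquad|\mathcal H(\mathbf s)-\mathcal H(\mathbf s')|\leq1.
\]
Discard the exceptional events of all grid points. Then \eqref{eq:cheap} with $v_0=e_0$ gives
\[
\sum_{t<T}\iota(\rec_t)\leq\mathcal H(\mathbf s')+\frac{\eps T}2+3+\log\frac2{\eps_1}+\frac12\log(T+1).
\]
Let $(\theta_t)$ attain $\mathcal H(\mathbf s')$. By \eqref{eq:abel},
\begin{align*}
\sum_{t<T}\Delta(\rec_t,\theta_t)&=\sum_{t<T}\iota(\rec_t)-\mathcal H(\mathbf s')+\sum_{t<T}\theta_t\big(\psi(\varphi_{t+1})-\psi(\varphi_t)\big)\\
&\leq\frac{\eps T}2+3+\log\frac2{\delta\eps_1}+\frac12\log(T+1).
\end{align*}
This is at most $\eps T$ once $T\geq T_0(\eps)$.

Finally, by (G2) and polarization, the matrices $\Gamma^x$ along $\bar x_t$ are within $\eps/2$ of $\I$, except with probability exponentially small in $d$. Those along $x_t$ are then within $\eps$ of $\I$.
\end{proof}

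\begin{lemma}\label{lem:looped}
Fix $\eps>0$ and $T\geq T_0(\eps)$. There is $\zeta'>0$ such that, with high probability, for all $k$, every pair trajectory of length $T$ that starts at layer $k$ with $\dist(x_0,E_k)\leq\zeta'$ and $z_0\neq x_0$ is $\eps$-regular.
\end{lemma}

\begin{proof}
Take $\zeta,c_1$ from Lemma~\ref{lem:window}, and choose $\theta$ so small that $(5/\zeta)^{\lceil\theta d\rceil}\leq e^{c_1d/2}$ for large $d$. Let $F_k$ be given by Lemma~\ref{lem:decouple} with tolerance $\zeta'=\zeta/8$. Condition on the layers other than $k,\dots,k+T-1$ modulo $L$, and choose a $\zeta/2$-net of the unit sphere of $F_k$ as in (G3). The conclusion of Lemma~\ref{lem:window} holds at all points of the net, except with probability $e^{-c_1d/2}$. A unit vector within $\zeta'$ of $E_k$ is within $\zeta/4$ of $F_k$, and hence within $\zeta$ of the net. A union bound over $0\leq k<L$ completes the proof.
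\end{proof}

\section{Stability analysis}

We measure the distance to consensus by $D(k)=\max_{i\leq\ell}|y_i(k)-y_1(k)|$.

\subsection{Consensus above the threshold}

Summing the dissipation inequalities shows that distances contract near consensus and that volumes expand along trajectories which stay away from it.

\begin{lemma}\label{lem:dichotomy}
Let $S>1$ and fix $\eps>0$. There are $T_1,T_2\geq1$ and $\lambda_*,\zeta,b>0$ such that, with high probability, for all $k$, every pair trajectory that starts at layer $k$ with $\dist(x_0,E_k)\leq\zeta$ satisfies:
\begin{enumerate}
\item if $\lambda_0\leq\lambda_*$, then $\lambda_{T_1}\leq\lambda_0\prod_{t<T_1}(e^{2\eps}S_{a_t}/S)$;
\item if $\lambda_t\geq\lambda_*/2$ for all $t\leq T_2$, then $\sum_{t<T_2}\log(c_{a_t}/r_t)\geq bT_2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case $\lambda_0=0$ is trivial. Take $C,\eps'$ from Lemma~\ref{lem:dissipation}(1). Put $\eps''=\min\{\eps',\eps/C\}$, $T_1=T_0(\eps'')$ and $\lambda_*=2^{-T_1}\eps'$. Then $\lambda_t\leq\eps'$ for $t\leq T_1$, and the trajectory is $\eps''$-regular by Lemma~\ref{lem:looped}. Sum Lemma~\ref{lem:dissipation}(1) over $t$ and use $\lambda_{t+1}/\lambda_t=p_t/r_t$.

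(2) Now take $b,C,C',\eps'$ from Lemma~\ref{lem:dissipation}(2) with $\lambda_{\min}=\lambda_*/2$. Put $\eps''=\min\{\eps',b/(4C)\}$ and let $T_2\geq T_0(\eps'')$, so that the trajectory is $\eps''$-regular. By \eqref{eq:chord} and the definition of $q$,
\[
\log\frac{c_a}r=\log\frac{c_a}q+\psi(\varphi^+)-\psi(\varphi)+\log\frac{\lambda^+}\lambda.
\]
Sum over $t$, and apply \eqref{eq:abel} to the monotone sequence $1-\theta_t$. This gives
\[
\sum_{t<T_2}\log\frac{c_{a_t}}{r_t}\geq\frac34bT_2-2C'-\log\frac1\delta-\log\frac4{\lambda_*}.
\]
Fix $T_2$ so large that the right side is at least $bT_2/2$. Let $\zeta$ be the smaller of the two radii supplied by Lemma~\ref{lem:looped}.
\end{proof}

\begin{theorem}\label{thm:collapse}
Suppose that Hypothesis~\ref{hyp} holds and that $(1+\mu)^2+\sigma^2>1$. Then
\[
\varrho=\left(\frac{\max\{1,\ (1+\mu/2)^2+\sigma^2/4\}}{(1+\mu)^2+\sigma^2}\right)^{1/2}<1.
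\]
For every $\varrho'\in(\varrho,1)$ there are $L_0,d_0,c_0>0$ such that, for $L\geq L_0$ and $d\geq d_0$, the value matrices have the following property with probability at least $1-Le^{-c_0d}$. For all query--key matrices of norm at most $\beta$, every $\ell$ and almost every prompt, the solution of \eqref{eq:model} satisfies
\[
\limsup_{k\to\infty}D(k)^{1/k}\leq\varrho'\qquad\text{and}\qquad\max_{i\leq\ell}\dist(y_i(k),E_k)\to0.
\]
\end{theorem}

\begin{proof}
We have $\varrho=\max\{S_0,S_{1/2}\}/S\leq S_*/S<1$. Choose $\eps>0$ with $e^{2\eps}\varrho\leq\varrho'$ and $e^{3\eps}S_*\leq S$. We work on the event where $\mathcal G$ and Lemma~\ref{lem:dichotomy} hold, together with Lemma~\ref{lem:det} with tolerance $b/8$. This event does not involve $\ell$ or the $P_\eta(k)$.

Fix $y_1(0)$ such that \eqref{eq:first} holds, and write $D_i(k)=|y_i(k)-y_1(k)|$. Let $i\geq2$, and fix $y_2(0),\dots,y_{i-1}(0)$ such that $\limsup D_j(k)^{1/k}\leq\varrho'$ for $j<i$. We prove the same bound for $D_i$, for almost every $y_i(0)$. The theorem then follows by induction and Fubini's theorem.

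Put $\bar D(k)=\sup_{k'\geq k}\max_{j<i}D_j(k')$, so that $\limsup\bar D(k)^{1/k}\leq\varrho'$. Choose $k_0$ such that $\dist(y_1(k),E_k)\leq\zeta$ for $k\geq k_0$ and
\[
2^{T_1}\bar D(k_0)\leq(1-e^{-\eps T_1})\lambda_*,\qquad2^{T_2}\bar D(k_0)\leq\min\{\lambda_*/2,\ b/32\}.
\]
By causality, $k_0$ does not depend on $y_i(0)$. Write $a(k)=(\alpha_{ii}^\eta(k))_\eta$.

\textbf{Trajectories that come close to consensus.} If $k\geq k_0$ and $D_i(k)\leq\lambda_*$, then Lemmas~\ref{lem:compare} and~\ref{lem:dichotomy}(1) give the input-to-state estimate
\begin{equation}\label{eq:iss}
D_i(k+T_1)\leq D_i(k)\prod_{t<T_1}\frac{e^{2\eps}S_{a(k+t)}}S+2^{T_1}\bar D(k).
\end{equation}
The product is at most $e^{-\eps T_1}$, so $D_i(k+T_1)\leq\lambda_*$. Thus \eqref{eq:iss} can be iterated, and $D_i(k+nT_1)\to0$ as $n\to\infty$. The intermediate layers are covered by $D_i(k+1)\leq2D_i(k)+2\bar D(k)$, so $D_i\to0$.

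The differences between the scores of token $i$ in each head now tend to zero. Hence $a(k)\to(1/i,\dots,1/i)$. By convexity, $S_{1/i}\leq\max\{S_0,S_{1/2}\}$, so the product in \eqref{eq:iss} has a limit of at most $(\varrho')^{T_1}$. It follows that $\limsup D_i(k)^{1/k}\leq\varrho'$.

\textbf{Trajectories that stay away.} Let $\mathcal B$ be the set of $y_i(0)$ with $D_i(k)>\lambda_*$ for all $k\geq k_0$. Take a point of $\mathcal B$ and a block of $T_2$ layers starting at or after $k_0$. The pair trajectory of Lemma~\ref{lem:compare} has $\lambda_t\geq\lambda_*/2$. The logarithm of each of its normalizing factors is within $b/8$ of that of token $i$. By Lemmas~\ref{lem:jac}, \ref{lem:det} and~\ref{lem:dichotomy}(2), the logarithm of the Jacobian of token $i$ over the block is at least
\[
dT_2\Big(\frac b2-\frac b8-\frac b8\Big)-T_2\log5\geq1
\]
for large $d$. So the Jacobian of the map $y_i(0)\mapsto y_i(k_0+nT_2)$ tends to infinity at every point of $\mathcal B$. This map is injective, so the integral of its Jacobian is at most the area of $\Sph$. By Fatou's lemma, $\mathcal B$ is a null set.
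\end{proof}

\begin{remark}[Closest results available in the literature]
For identity value matrices, almost global consensus is the subject of \cite[\S5.1]{rst} and \cite[Theorem~4.1]{kpr}. For one constant value matrix with a repeated top eigenvalue, Yi~\cite{yi} proves it when the number of tokens is at most the multiplicity or the complementary space is a line. Two-cluster behavior is studied in~\cite{nguyen}, for symmetric value matrices with a fixed eigenbasis and block conditions on the query--key product. For full attention with one shared multi-head layer, Altafini~\cite{altafini} proves local stability of consensus at a principal eigenvector, and the analogy with the power method is developed in~\cite{li}. We know of no earlier almost global result for unstructured value matrices that differ between heads and layers and are reused.
\end{remark}

\begin{remark}[The null set cannot be removed]
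Take $\ell=2$, so that $\bar D=0$. By \eqref{eq:iss}, the open sets $\{y_2(0):D_2(k_0+nT_1)<\lambda_*\}$ increase with $n$. None is the whole sphere, because a continuous injection of a sphere into itself is onto. By compactness, their union is not the whole sphere either.
\end{remark}

\begin{remark}[Positional encodings and local attention]
Apart from the value of the rate, the proof uses only that the attention weights are causal probability vectors, that $\alpha^\eta_{ii}\leq1-\kappa$ for $i\geq2$, and the gradient bound in Lemma~\ref{lem:jac}. The theorem therefore holds, with $S_*/S$ in place of $\varrho$, when $P_\eta(k)$ also depends on $(i,j)$, as it does with rotary encodings. It also holds for causal masks in which each token after the first sees at least one predecessor.
\end{remark}

\subsection{Absence of consensus below the threshold}

For $S<1$, it is the neighborhood of consensus that expands volume.

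\begin{theorem}\label{thm:nocollapse}
Suppose that Hypothesis~\ref{hyp} holds and that $(1+\mu)^2+\sigma^2<1$. There are $\ell_0,\delta_0,L_0,d_0,c_0>0$ such that, for $L\geq L_0$ and $d\geq d_0$, the following holds with probability at least $1-Le^{-c_0d}$. For all query--key matrices of norm at most $\beta$, every $\ell\geq\ell_0$ and almost every prompt,
\[
\limsup_{k\to\infty}D(k)\geq\delta_0.
\]
\end{theorem}

\begin{proof}
Let $b=-\log S>0$ and $\delta_0=b/16$, and choose $\ell_0$ with $1-e^{2\beta}/\ell_0\geq e^{-b/8}$. By Lemma~\ref{lem:radius}, with high probability all $\|M_k\|\leq e^{-7bL/8}$. The self-attention weights of the last token are at most $e^{2\beta}/\ell$. For this token, therefore, $\det(\I+V_a)\geq(1-\|V_a\|)^d\geq e^{-bd/8}$.

Fix the first $\ell-1$ tokens of the prompt and an integer $k_0$. Let $\mathcal B$ be the set of $y_\ell(0)$ for which $D(k)\leq\delta_0$ for all $k\geq k_0$. At such layers, the unnormalized updates of tokens $\ell$ and $1$ differ by at most $1.1\,\delta_0$. The normalizing factor of token $\ell$ is thus at most $e^{b/8}$ times that of token $1$. Over $L$ consecutive layers, the factors of token $1$ multiply to $|M_ky_1(k)|\leq e^{-7bL/8}$. By Lemma~\ref{lem:jac}, the Jacobian of token $\ell$ over these layers is at least
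\[
\big(\tfrac14e^{-bd/8}e^{3b(d-1)/4}\big)^L\geq2
\]
for large $d$. As before, injectivity and Fatou's lemma show that $\mathcal B$ is null. Take the union over $k_0$ and apply Fubini's theorem.
\end{proof}

\begin{remark}[Spectral form of the threshold]
For $S\neq1$, Lemma~\ref{lem:radius} shows that $\rho-1$ and $S-1$ have the same sign with high probability. The fate of long prompts is thus decided by the spectral radius of the product of the matrices $\I+\sum_\eta U_\eta(k)$ over one pass.
\end{remark}

\section{Relation to the empirical evidence}

The experiment of \cite[\S6.2]{rst} with frozen random weights and no feed-forward layers corresponds to $\mu=0$. Its statistic $1-\ell^{-1}\sum_iy_1^\top y_i$ is at most $D^2/2$. In model \eqref{eq:model}, Theorem~\ref{thm:collapse} shows that this statistic tends to zero exponentially, because $S^2=1+\sigma^2>1$. Value matrices formed from a negative multiple of the identity plus noise appear in mimetic initialization~\cite{mimetic}. Theorems~\ref{thm:collapse} and~\ref{thm:nocollapse} determine how large that multiple must be to prevent collapse of long prompts: $|\mu|$ must exceed $1-\sqrt{1-\sigma^2}\approx\sigma^2/2$.

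The theorems concern model \eqref{eq:model} and not GPT-2 itself. That network normalizes before attention and has low-rank heads, and its usual initialization does not keep $\|P_\eta\|$ bounded as the width grows. Our constants $L_0$ and $d_0$ come from compactness and are not explicit. Short periods, the critical case $S=1$ and feed-forward layers are not covered.

\end{document}
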